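# A Fourth-Root Law, up to Logarithms, for the Price of Blocking in Shampoo-Type Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-scale implementations of Shampoo cut a weight matrix into $k$ blocks and optimize each block separately. Existing analyses lose a factor $\sqrt k$ at this step. We determine how much of the loss is unavoidable in unconstrained online convex optimization, with bounded gradients and comparators in the spectral-norm ball.

For a square grid of blocks, we construct an optimizer whose blocks never communicate and whose regret is $O(k^{1/4}\log^2 2k)$ times the better of the two unblocked one-sided Shampoo bounds, plus a term independent of the horizon. The factor depends on neither the block size nor the horizon. The exponent $1/4$ is optimal. For a square matrix, every partition of the entries into $k$ equal parts forces a factor $\Omega(k^{1/4})$, even if the blocks exchange all their gradients every $\lceil\sqrt k\rceil$ rounds. Blocked Shampoo itself loses $\Omega(\sqrt k)$ for every fixed step size, damping and pair of conjugate exponents, once its blocks have at least $\sqrt k$ columns. We also give bounds that match up to logarithms for rectangular grids with sufficiently large blocks.

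## 1 Introduction

Shampoo (Gupta et al., 2018) preconditions a matrix gradient with its row and column second moments. For very large layers, even these two statistics are too expensive to handle. Anil et al. (2020) therefore cut such a layer into $k$ blocks and treated each block as a layer of its own. They justified this by showing that the full second-moment matrix is at most $k$ times its block-diagonal part, which puts a factor $\sqrt k$ into their regret bound.

The unblocked theory has since been sharpened. Against comparators of spectral norm at most one, one-sided Shampoo has regret of order
$$\mathcal L=\operatorname{Tr}\Big(\sum_{t} G_tG_t^{\mathsf T}\Big)^{1/2},$$
where $G_t$ are the gradients (Xie et al., 2025; An et al., 2025; Jiang et al., 2026). Applying this guarantee to every block gives regret of order $\sqrt k\,\mathcal L$. On a $k_1\times k_2$ grid, the horizontal cuts cost $\sqrt{k_1}$ and the vertical cuts cost $\sqrt{k_2}$.

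A block cannot see how its gradients correlate with those of other blocks, so one might expect both costs to be inherent. We show that, up to logarithms, an optimizer needs to pay for only one of the two families of cuts.

### 1.1 Contributions

We measure the price of blocking by the factor $K$ in a guarantee $\mathrm{Reg}_T\le K\mathcal L+c$, where the gradients are bounded and $c$ does not depend on the horizon $T$. Let
$$k=k_1k_2,\qquad \Psi=\max\{k_1^{1/2},\,k^{1/4}\}.$$
If the blocks are square and $\mathcal L$ is taken on the shorter side of the layer, then $\Psi=k^{1/4}$.

- **Blocked Shampoo** has $K\ge\sqrt k/4$ for all the exponents in the regret theorem of Anil et al., and for every fixed step size and damping, provided its blocks have at least $k_1$ columns (Theorem 1).
- **A different block-local optimizer** has $K=O(\Psi\log^2 2k)$ for all block sizes (Theorem 4). It rests on a pathwise self-normalized inequality for matrices (Lemma 2).
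- **Every block-local optimizer** has $K\ge\Psi/6$ if the blocks are sufficiently large (Theorem 7). Square grids need no size condition.
- **Other layouts do not improve the exponent.** For square matrices, measured against the better of the left and right bounds, every partition into $k$ equal parts has $K\ge k^{1/4}/80$. This remains true with full synchronization every $\lceil\sqrt k\rceil$ rounds (Theorem 8).

### 1.2 Related work

Blocking is used in the Shampoo implementations of Anil et al. (2020), Shi et al. (2023) and Modoranu et al. (2026). Khaled et al. (2025) analyze the analogous variant of Muon on smooth objectives, and they also obtain a worst-case factor $\sqrt{k_1k_2}$. The best regret comparison we know of is the factor $O(\sqrt k)$ above, which follows from Xie et al. (2025) or Jiang et al. (2026). We know of no earlier block-local method with a smaller exponent, and no earlier lower bound on this factor for all block-local methods.

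Our optimizer uses the duality between reward and regret from parameter-free learning (McMahan and Orabona, 2014; Orabona and Pál, 2016). Cutkosky and Orabona (2018) and Mhammedi and Koolen (2020) give full-matrix versions for vector parameters. Like the self-normalized bound of Abbasi-Yadkori et al. (2011), these control one quadratic form of the gradient sum. We need to control each singular value of a sum that is normalized on both sides.

Several ingredients are borrowed. Foster et al. (2018) use trace-exponential potentials of symmetric dilations in online matrix prediction. A right statistic of the form $\sum_t G_t^{\mathsf T}A^{-1}G_t$ appears in matrix-normal estimation (Dutilleul, 1999) and in KL-Shampoo (Lin et al., 2025). The trace inequality in the proof of Lemma 2 is a case of the extension of Golden–Thompson by Hansen (2015). Combining two learners by adding their iterates is due to Cutkosky (2019).

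**Paper organization.** Section 2 defines the model. Section 3 analyzes blocked Shampoo and constructs the new optimizer. Section 4 gives the general lower bounds. The proofs are in Appendix A.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, $\langle X,Y\rangle=\operatorname{Tr}X^{\mathsf T}Y$, and $\preceq$ for the Loewner order. In $\operatorname{Tr}(X)^{1/2}$, the root is taken before the trace. For gradients $G_1,\dots,G_T\in\mathbb R^{m\times n}$, set
$$S_t=\sum_{r\le t}G_r,\qquad L_t=\sum_{r\le t}G_rG_r^{\mathsf T},\qquad R_t=\sum_{r\le t}G_r^{\mathsf T}G_r,$$
$$\mathcal L=\operatorname{Tr}L_T^{1/2}=\big\|[G_1\ \cdots\ G_T]\big\|_*,\qquad \mathcal R=\operatorname{Tr}R_T^{1/2}.$$

A $k_1\times k_2$ grid has blocks of size $a\times b$, where $m=k_1a$ and $n=k_2b$. The superscripts $ij$, $i\bullet$ and $\bullet j$ mark quantities computed from the gradients of one block, one row strip and one column strip.

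If a matrix $X$ is cut into $r$ parallel strips $X_i$, then $\sum_i\|X_i\|_*\le\sqrt r\|X\|_*$. Indeed, the polar factors of the strips together form a matrix of spectral norm at most $\sqrt r$. Applying this to $[G_1\cdots G_T]$ gives
$$\sum_i\mathcal L^{i\bullet}\le\sqrt{k_1}\,\mathcal L,\qquad \sum_j\mathcal L^{\bullet j}\le\sqrt{k_2}\,\mathcal L,\qquad \sum_{i,j}\mathcal L^{ij}\le\sqrt k\,\mathcal L. \tag{1}$$
The same inequalities hold within a strip, and for $\mathcal R$.

**Block-local learners.** In round $t$, a learner plays any $W_t\in\mathbb R^{m\times n}$ and then receives $G_t$. Its regret is
$$\mathrm{Reg}_T=\max_{\|U\|\le1}\sum_{t=1}^T\langle G_t,W_t-U\rangle=\sum_{t=1}^T\langle G_t,W_t\rangle+\|S_T\|_*.$$
This bounds the regret for convex losses with subgradients $G_t$, with equality for linear losses. Other radii follow by scaling.

A learner is *block-local* if each block of $W_t$ is a measurable function of the same block of $G_1,\dots,G_{t-1}$. It has *period $\tau$* if the rounds are divided into consecutive periods of length $\tau$, and each block may also use the entire gradients of all completed periods. Both definitions apply to any partition of the entries, and neither limits memory or computation.

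A learner has *factor $K$* if there is a constant $c$ such that
$$\mathrm{Reg}_T\le K\mathcal L+c\quad\text{for all $T$ and all sequences with }\|G_t\|_F\le1. \tag{2}$$
The constant $c$ may depend on the dimensions. The learner has *two-sided factor $K$* if (2) holds with $\min\{\mathcal L,\mathcal R\}$ in place of $\mathcal L$. The lower bounds of Section 4 also cover the expected regret of learners with shared randomness, by replacing each play with its mean.

Jiang et al. (2026, Theorem 4.2) give an unblocked learner with $\mathrm{Reg}_T\le2(\mathcal L+m)$ when $\|G_t\|\le1$. By (1), running it on every block gives factor $2\sqrt k$.

**Blocked Shampoo.** Fix $\eta,\epsilon>0$ and $p,q\in[1,\infty]$ with $1/p+1/q=1$. Each block starts at zero and performs
$$W^{ij}_{t+1}=W^{ij}_t-\eta\,(\epsilon I+L^{ij}_t)^{-1/2p}\,G^{ij}_t\,(\epsilon I+R^{ij}_t)^{-1/2q}. \tag{3}$$
The unblocked bound of Anil et al. is proportional to $\operatorname{Tr}(\epsilon I+L_T)^{1/2p}\operatorname{Tr}(\epsilon I+R_T)^{1/2q}$. This is at least $\mathcal L^{1/p}\mathcal R^{1/q}\ge\min\{\mathcal L,\mathcal R\}$.

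**Matrix inequalities.** We use the following standard facts (Bhatia, 1997; Hansen and Pedersen, 2003).

- The function $\operatorname{Tr}e^X$ is monotone, and $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ for symmetric $X,Y$ (Golden–Thompson).
- If $E\succ0$ and $0\preceq C\preceq I$, then $C(\log E)C\preceq\log(CEC+I-C^2)$ (operator Jensen inequality).
- On positive semidefinite matrices, $\operatorname{Tr}X^{1/2}$ is monotone and concave, and $X(X+y^2I)^{-1}$ is operator monotone for $y>0$.

## 3 Improving on Blocked Shampoo

### 3.1 The loss of the Shampoo update

For the update (3), the factor $\sqrt k$ really occurs. It does so even along bounded trajectories, so projecting onto the unit ball does not remove it.

**Theorem 1.** *Let $b\ge k_1$, and fix $\eta,\epsilon,p,q$ in (3). There is a family of gradient sequences with $\|G_t\|_F\le1$ and $\mathcal L\to\infty$ along which $\|W_t\|\le1$ in every round and*
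$$\mathrm{Reg}_T\ge\sum_t\langle G_t,W_t\rangle\ge\big(\tfrac14-o(1)\big)\sqrt k\,\mathcal L .$$

### 3.2 A self-normalized potential for one block

Consider one block, drop its superscript, and assume $\|G_t\|\le1$. For a damping scale $s\ge1$, define
$$A_t=s^2I+L_t,\qquad M_t=\sum_{r\le t}G_r^{\mathsf T}A_{r-1}^{-1}G_r,\qquad N_t=I+M_t,$$
$$Z_t=A_t^{-1/2}S_tN_t^{-1/2},\qquad V_t=A_t^{-1/2}\sinh(Z_t/2)\,N_t^{-1/2}.$$
Here $\sinh$ acts on the singular values and keeps the singular vectors. The potential is
$$\Phi(Z)=\sum_i\big(2\cosh(\sigma_i(Z)/2)-2\big).$$

**Lemma 2.** *For every $s\ge1$ and every sequence with $\|G_t\|\le1$,*
$$\Phi(Z_T)\le\sum_{t=1}^T\langle V_{t-1},G_t\rangle+4\log\det N_T .$$

Thus a block that plays $-V_{t-1}$ earns a reward that is exponential in each singular value of $Z_T$, less a log-determinant.

**The algorithm.** Choose $J\in\mathbb N\cup\{\infty\}$, and let $s$ range over the powers of two with $1\le s\le2^J$. Every block starts at zero and plays
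$$W_{t+1}=-\frac1{\sqrt k}\sum_s s\,V_t^{(s)}. \tag{4}$$
For $J=\infty$ the series converges, because $\|sV_t^{(s)}\|\le\sinh(t/2s)$. For a known horizon, $J=\lceil\log_4T\rceil$ suffices. With square blocks, the memory and arithmetic are then $O(\log T)$ times those of (3) with roots recomputed in every round.

### 3.3 Assembling the blocks

From now on, $M_s$ and $N_s$ denote the matrices of scale $s$ at time $T$. For a block, let $P_1$ be the spectral projection of $L_T$ onto $[0,1]$. For $s\ge2$, let $P_s$ be its spectral projection onto $(s^2/4,s^2]$. These projections are used only in the analysis.

The next lemma sums the relevant quantities over all scales, with no dependence on the number of scales or the dimension.

**Lemma 3.** *Assume $\|G_t^{ij}\|\le1$ for all $i,j,t$.*

*(a) For each block,*
$$\sum_s s\operatorname{Tr}M^{ij}_s\le4\pi\mathcal L^{ij},\qquad \sum_s s\log\det N^{ij}_s\le4\pi\min\{\mathcal L^{ij},\mathcal R^{ij}\}.$$

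*(b) For each row strip,*
$$\sum_{s\ge2}s\operatorname{Tr}\Big(\sum_jP_s^{ij}\Big)^{1/2}\le(4+2\log_2k_2)\,\mathcal L^{i\bullet}.$$

*(c) For each column strip, let $\mathbf M_s^j$ be the vertical stack of $M_s^{1j},\dots,M_s^{k_1j}$. Then*
$$\sum_s s\,\|\mathbf M_s^j\|_*\le(19+2\log_2k_1)\,\mathcal L^{\bullet j}.$$

The reward in Lemma 2 pays for the singular values of $Z_T$ above $O(\log k)$. We split the remaining part of each block's gradient sum in two. One piece is charged to the block's row strip by (b), and the other to its column strip by (c). The two losses in (1) are then added instead of multiplied.

**Theorem 4.** *There is a universal constant $C_0$ such that, whenever $T\le4^J$ and $\|G_t^{ij}\|\le1$ for all $i,j,t$, the block-local learner (4) satisfies*
$$\mathrm{Reg}_T\le C_0\,\Psi\log^2(2k)\,\big(\mathcal L+a\sqrt k\big).$$
*If also $k_1=k_2$, the sum of (4) and its transposed version satisfies*
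$$\mathrm{Reg}_T\le C_0\,k^{1/4}\log^2(2k)\,\big(\min\{\mathcal L,\mathcal R\}+\max\{m,n\}\big).$$

The transposed version runs (4) on the transposed gradients and transposes the output. Taking $J=\infty$ gives the corresponding factors in the sense of (2).

## 4 Limits of Block-Local Optimization

### 4.1 Hiding a drift in shared noise

The hard sequences look like pure noise to every block. Jointly, the blocks share most of their noise, which keeps $\mathcal L$ small, while their sums form a matrix of large nuclear norm.

**Lemma 5.** *Consider a learner of factor $K$ that is block-local or has period $\tau$. Suppose that for arbitrarily large $T$ there are random gradients $G_1,\dots,G_T$ such that:*

1. *each block of $G_t$ is symmetrically distributed, conditionally on the gradients available to that block before round $t$;*
2. *$\mathbb E\|G_t\|_F^4$ is bounded uniformly in $t$ and $T$;*
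3. *$\mathbb E\|S_T\|_*\ge\alpha\sqrt T$ and $\mathbb E\mathcal L\le(\beta+o(1))\sqrt T$, where $\alpha,\beta>0$.*

*Then $K\ge\alpha/\beta$.*

To build such sequences, fix a $d\times d$ submatrix and color its rows with $\ell$ colors. Call an entry of the submatrix *isolated* if no other entry of the submatrix has the same block, the same column and the same row color.

**Lemma 6.** *If $\omega d^2$ entries are isolated, where $\omega>0$, then every learner of period $\tau$ and factor $K$ satisfies*
$$K\ge\frac{\omega^{3/2}}{\sqrt3\,\big(\sqrt{\ell/d}+\sqrt{2/\tau}\big)}.$$

### 4.2 Grids and arbitrary partitions

Lemma 6 accounts for the term $\sqrt{k_1}$ in $\Psi$. When $k_2>k_1$, a second construction also hides the direction of the drift, which gives the term $k^{1/4}$.

**Theorem 7.** *Consider a $k_1\times k_2$ grid with $n\ge k_1$. If $k_2>k_1$, assume also that $a\ge2k_2/k_1$. Every block-local learner of factor $K$ has $K\ge\Psi/6$.*

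Under these size conditions, Theorems 4 and 7 determine the optimal factor up to $O(\log^22k)$. The next theorem shows that, for the two-sided factor, the square grid is a nearly optimal layout. Its blocks may be arbitrary sets of entries.

**Theorem 8.** *Let $1\le k\le n^2$. Partition the entries of an $n\times n$ matrix into blocks of at most $n^2/k$ entries each. Every learner of period $\tau\ge\sqrt k$ and two-sided factor $K$ has $K\ge k^{1/4}/80$.*

### 4.3 The additive term

Theorem 4 uses a known bound on the gradients, and its guarantee has an additive term. Without such a term, the factor $\sqrt k$ cannot be improved for large blocks.

**Proposition 9.** *Let $a\ge k_2$ and $b\ge k_1$. Suppose a block-local learner satisfies $\mathrm{Reg}_T\le K\mathcal L+c$ for all $T$ and all sequences with $\|G_t^{ij}\|\le1$. Then $K\sqrt k+3c\ge k/2$. In particular, $c=0$ forces $K\ge\sqrt k/2$.*

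## 5 Concluding Remarks

In the regret model studied here, the optimal exponent for blocking on a square grid is $1/4$. With large blocks, the blocked Shampoo update has exponent at least $1/2$. Three limitations remain.

- The upper and lower bounds differ by $O(\log^22k)$. We do not know whether any logarithm is necessary.
- Like (3), the update (4) is unprojected, and its iterates can be large. We do not claim the same guarantee for a learner confined to a prescribed ball.
- The improvement is asymptotic in $k$. We have not optimized the constants, and we make no claim about training speed.

## Appendix A. Deferred proofs

### Proof of Theorem 1

Let $d=k_1$. In each block we use only the first $d$ entries of the first row, and we denote them by $w\in\mathbb R^d$. Every block gradient $g_t$ will be a multiple of a coordinate vector. The statistics therefore stay diagonal, and (3) becomes
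$$w_{t+1,x}=w_{t,x}-\frac{\eta g_{t,x}}{H_{t,x}},\qquad H_{t,x}=\Big(\epsilon+\sum_{r\le t}\|g_r\|^2\Big)^{1/2p}\Big(\epsilon+\sum_{r\le t}g_{r,x}^2\Big)^{1/2q}.$$
If $w$ starts and ends at zero, squaring the update and summing gives
$$\sum_t\langle g_t,w_t\rangle=\frac1{2\eta}\sum_{t,x}(H_{t,x}-H_{t-1,x})w_{t,x}^2+\frac\eta2\sum_{t,x}\frac{g_{t,x}^2}{H_{t,x}}. \tag{5}$$
Every term on the right is nonnegative.

Fix $\delta>0$ with $\delta\le d^{-1/2}$ and $\eta\delta/\sqrt\epsilon\le1/(4d)$. Let $N\to\infty$, with all other parameters fixed. Treat the column strips one after another, giving zero gradients to the inactive ones. Each strip goes through three phases, in which all block gradients have norm at most $\delta$.

1. Move its $i$th block monotonically to $e_i/2$, for each $i$. This takes $O(1)$ rounds, since $\sum_t(\epsilon+t\delta^2)^{-1/2}$ diverges and the last step can be shortened by continuity.
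2. Give all its blocks the common sequence $\delta e_1,-\delta e_1,\dots,\delta e_d,-\delta e_d$, repeated $N$ times. Each coordinate makes alternating moves of nonincreasing size. It therefore stays within $\eta\delta/\sqrt\epsilon\le1/(4d)$ of its value after phase 1.
3. Return each coordinate monotonically to zero. A gradient of size $\delta$ moves it by at least $\eta\delta/\sqrt{\epsilon+t\delta^2}$, so this takes $O(\sqrt N)$ rounds.

Throughout, $\|G_t\|_F\le1$. The nonzero part of $W_t$ is a $d\times d$ matrix whose entries are within $1/(4d)$ of those of a diagonal matrix of norm at most $1/2$. Hence $\|W_t\|\le3/4$.

Put $v=2N\delta^2$ and $H=d^{1/2p}\sqrt v$. During phase 2, each $H_{t,x}$ grows from $O(1)$ to $(1+o(1))H$, and the $i$th block has $w_{t,i}\ge1/4$. By (5), each block has total loss at least
$$(1-o(1))\Big(\frac H{32\eta}+\frac{\eta dv}{2H}\Big)\ge(1-o(1))\frac{\sqrt{dv}}4 .$$
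The concatenation of all phase-2 gradients has rank one and Frobenius norm $\sqrt{kdv}$. The concatenation of the other gradients has nuclear norm $O(N^{1/4})$. So $\mathcal L=(1+o(1))\sqrt{kdv}$, and summing the losses of the $k$ blocks proves the claim. $\square$

### Proof of Lemma 2

For a matrix $X$, write $\widehat X=\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix}$. Then $\Phi(Z)=\operatorname{Tr}(e^{\widehat Z/2}-I)$, and the upper right block of $e^{\widehat Z/2}$ is $\sinh(Z/2)$.

Fix $t$ and set $u=A_{t-1}^{-1/2}G_tN_{t-1}^{-1/2}$, so that $\|u\|\le1$. Since $N_{t-1}\succeq I$,
$$A_t\succeq A_{t-1}^{1/2}(I+uu^{\mathsf T})A_{t-1}^{1/2},\qquad N_t=N_{t-1}^{1/2}(I+u^{\mathsf T}u)N_{t-1}^{1/2}. \tag{6}$$
Let $Y=(I+uu^{\mathsf T})^{-1/2}(Z_{t-1}+u)(I+u^{\mathsf T}u)^{-1/2}$. Then
$$Z_t=\Big[A_t^{-1/2}A_{t-1}^{1/2}(I+uu^{\mathsf T})^{1/2}\Big]\;Y\;\Big[(I+u^{\mathsf T}u)^{1/2}N_{t-1}^{1/2}N_t^{-1/2}\Big].$$
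Both brackets have spectral norm at most one by (6). Hence $\Phi(Z_t)\le\Phi(Y)$.

Put $C=(I+\widehat u^{\,2})^{-1/2}$, $E=e^{\widehat Z_{t-1}/2}$ and $F=C\widehat uC/2$. Then $\widehat Y/2=C(\log E)C+F$. The operator Jensen inequality, monotonicity of the trace exponential and Golden–Thompson give
$$\operatorname{Tr}e^{\widehat Y/2}\le\operatorname{Tr}\big[(CEC+I-C^2)e^F\big]=\operatorname{Tr}\big[(E+\widehat u^{\,2})\,f(\widehat u)\big],$$
where
$$f(x)=\frac1{1+x^2}\exp\frac{x}{2(1+x^2)}.$$
The equality holds because $C$ and $F$ are functions of $\widehat u$.

For $|x|\le1$ we have $\frac x{2(1+x^2)}\le\frac x2+\frac{x^2}4$ and $\log(1+x^2)\ge\frac{x^2}2$. Therefore
$$\log f(x)\le\frac x2-\frac{x^2}4\le\log\Big(1+\frac x2\Big),$$
and so $f(\widehat u)\preceq I+\widehat u/2$. Using $\operatorname{Tr}\widehat u^{\,3}=0$, we obtain
$$\Phi(Z_t)\le\Phi(Z_{t-1})+\langle\sinh(Z_{t-1}/2),u\rangle+2\|u\|_F^2 .$$
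The inner product equals $\langle V_{t-1},G_t\rangle$. Since $y\le2\log(1+y)$ on $[0,1]$, (6) gives $\|u\|_F^2\le2(\log\det N_t-\log\det N_{t-1})$. Now sum over $t$, using $Z_0=0$ and $N_0=I$. $\square$

### Proof of Lemma 3

**Part (a).** Drop the block superscript. We have $G_tG_t^{\mathsf T}\preceq A_{t-1}$, so the inequality $y\le2\log(1+y)$ and telescoping give
$$\log\det N_s\le\operatorname{Tr}M_s\le2\log\det(I+L_T/s^2).$$
Also $M_s\preceq R_T/s^2$, so $\log\det N_s\le\log\det(I+R_T/s^2)$. For $x\ge0$, comparing the term of scale $s$ with the integral over $[s/2,s]$ shows that
$$\sum_s s\log(1+x/s^2)\le2\int_0^\infty\log(1+x/y^2)\,dy=2\pi\sqrt x .$$
Apply this to the eigenvalues of $L_T$ and of $R_T$.

**Part (b).** Let $L=L_T^{i\bullet}=\sum_jL_T^{ij}$ and $\kappa=\sqrt{k_2}$. For $s\ge2$, the matrix $Q_s=s^2\sum_jP_s^{ij}$ satisfies $Q_s\preceq4L$ and $Q_s\preceq\kappa^2s^2I$. Let $\nu_Q(y)$ be the number of eigenvalues of $Q^{1/2}$ that exceed $y$. This count is monotone in $Q$, so
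$$\operatorname{Tr}Q_s^{1/2}=\int_0^{s\kappa}\nu_{Q_s}(y)\,dy\le\frac s\kappa\sum_j\operatorname{rank}P_s^{ij}+\int_{s/\kappa}^{s\kappa}\nu_{4L}(y)\,dy .$$
We have $\sum_{s\ge2}s\operatorname{rank}P_s^{ij}\le2\mathcal L^{ij}$. By (1), the first terms therefore sum to at most $2\mathcal L^{i\bullet}$. Each $y$ lies in at most $1+\log_2k_2$ of the intervals $[s/\kappa,s\kappa]$, so the integrals sum to at most $2(1+\log_2k_2)\mathcal L^{i\bullet}$.

**Part (c).** In this part, $G_t$, $L_t$ and $\mathcal L$ refer to the whole column strip, and the superscript $i$ marks its blocks. For a fixed scale $s$, let $D_t$ be the block-diagonal matrix with blocks $s(A_{t-1}^i)^{-1}G_t^i$. Then
$$s\,\mathbf M_s=\sum_tD_t^{\mathsf T}G_t .$$
Since $(G_t^i)^{\mathsf T}(A_{t-1}^i)^{-1}G_t^i\preceq I$, the Woodbury identity gives
$$(A_{t-1}^i)^{-1}-(A_t^i)^{-1}\succeq\tfrac12(A_{t-1}^i)^{-1}G_t^i(G_t^i)^{\mathsf T}(A_{t-1}^i)^{-1}.$$
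Moreover, the diagonal blocks of $s^2I+L_t$ are $A_t^i\preceq2A_{t-1}^i$. These two facts yield, respectively,
$$\sum_tD_tD_t^{\mathsf T}\preceq2I,\qquad \sum_t\operatorname{Tr}\big[D_tD_t^{\mathsf T}(s^2I+L_t)\big]\le2s^2\sum_i\operatorname{Tr}M_s^i. \tag{7}$$

Let $\kappa=\sqrt{k_1}$ and $\lambda=1+\log_2k_1$, and define
$$w_s(x)=\frac2\pi\int_{s/\kappa}^{s\kappa}\frac{x}{x+y^2}\,dy,\qquad h_s(x)=w_s(x)+\frac{s^2+x}{\kappa s}.$$
The function $w_s$ is nonnegative and operator monotone. The same expression with the integral over $(0,\infty)$ equals $\sqrt x$, and the two omitted tails are at most $s/\kappa$ and $x/(\kappa s)$. Hence
$$\sum_sw_s(x)\le\lambda\sqrt x,\qquad h_s(x)\ge\max\Big\{\sqrt x,\ \frac s\kappa,\ \frac x{\kappa s}\Big\}.$$
For $x>0$, at most $\lambda$ scales lie in $[\sqrt x/\kappa,\kappa\sqrt x]$. On either side of this interval, the terms $1/h_s(x)$ are dominated by a geometric series of sum at most $2/\sqrt x$. Thus
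$$\sum_s\frac1{h_s(x)}\le\frac{\lambda+4}{\sqrt x}. \tag{8}$$

The inequality $2\|X^{\mathsf T}Y\|_*\le\|X\|_F^2+\|Y\|_F^2$ gives
$$2\|D_t^{\mathsf T}G_t\|_*\le\operatorname{Tr}\big[D_tD_t^{\mathsf T}h_s(L_t)\big]+\operatorname{Tr}\big[G_tG_t^{\mathsf T}h_s(L_t)^{-1}\big].$$
We sum this over $t$ and $s$. By $w_s(L_t)\preceq w_s(L_T)$, (7), part (a) and (1), the first terms total at most
$$2\sum_s\operatorname{Tr}w_s(L_T)+\frac2\kappa\sum_{i,s}s\operatorname{Tr}M_s^i\le(2\lambda+8\pi)\mathcal L .$$
The range of $G_t$ lies in the range of $L_t$, and we take $L_t^{-1/2}$ on that range. Concavity gives
$$\operatorname{Tr}\big[G_tG_t^{\mathsf T}L_t^{-1/2}\big]\le2\big(\operatorname{Tr}L_t^{1/2}-\operatorname{Tr}L_{t-1}^{1/2}\big).$$
By (8), the second terms therefore total at most $2(\lambda+4)\mathcal L$. Altogether,
$$\sum_ss\|\mathbf M_s\|_*\le(2\lambda+4+4\pi)\mathcal L\le(19+2\log_2k_1)\mathcal L. \qquad\square$$

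### Proof of Theorem 4

Write $A_s$ and $Z_s$ for the matrices of scale $s$ at time $T$. Lemma 2, Lemma 3(a) and (1) give
$$\sum_t\langle G_t,W_t\rangle\le16\pi\min\{\mathcal L,\mathcal R\}-\frac1{\sqrt k}\sum_{i,j,s}s\,\Phi(Z_s^{ij}). \tag{9}$$
It remains to bound $\langle U,S_T\rangle$ for $\|U\|\le1$. Every block and every strip of $U$ also has norm at most one.

Fix a block and drop its superscript. Since $\|L_T\|\le T\le4^J$, we have $\sum_sP_s=I$. Hence
$$S_T=\sum_ss\,B_sZ_sN_s^{1/2},\qquad B_s=P_sA_s^{1/2}/s,\qquad\|B_s\|\le\sqrt2 .$$
Let $\zeta=2\log(6k)$. Split $Z_s=Z_s'+Z_s''$ by splitting each singular value $\sigma$ into $\min\{\sigma,\zeta\}$ and $(\sigma-\zeta)_+$.

**The large singular values.** Since $\|N_s^{1/2}-I\|_F^2\le\operatorname{Tr}M_s$,
$$\|Z_s''N_s^{1/2}\|_*\le\|Z_s''\|_*+\frac{\sqrt k}2\|Z_s''\|_F^2+\frac1{2\sqrt k}\operatorname{Tr}M_s .$$
For $y>0$,
$$2\cosh\frac{\zeta+y}2-2\ge6ke^{y/2}-2\ge3ky+\tfrac34ky^2\ge\sqrt{2k}\,\Big(y+\frac{\sqrt k}2y^2\Big).$$
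Consequently,
$$\langle U,sB_sZ_s''N_s^{1/2}\rangle\le\frac s{\sqrt k}\big(\Phi(Z_s)+\operatorname{Tr}M_s\big).$$
When we sum over blocks and scales, the potential terms cancel against (9). The remaining terms total at most $4\pi\mathcal L$, by Lemma 3(a) and (1).

**The small singular values.** Let $\theta\ge1$. For $x\ge0$ we have $\sqrt{1+x}\le\theta+x/\theta$. The matrix
$$X_s=B_sZ_s'N_s^{1/2}(\theta I+M_s/\theta)^{-1}$$
therefore satisfies $\|X_s\|\le\sqrt2\zeta$ and $X_s=P_sX_s$. By its definition,
$$B_sZ_s'N_s^{1/2}=\theta X_s+\theta^{-1}X_sM_s .$$
We sum the first term along row strips. Since $X_sX_s^{\mathsf T}\preceq2\zeta^2P_s$,
$$\sum_j\langle U^{ij},X_s^{ij}\rangle\le\big\|[X_s^{i1}\cdots X_s^{ik_2}]\big\|_*\le\sqrt2\,\zeta\operatorname{Tr}\Big(\sum_jP_s^{ij}\Big)^{1/2}.$$
For $s=1$, this trace is at most $a\sqrt{k_2}$. Lemma 3(b) handles the other scales.

We sum the second term along column strips. The vertical stack of the matrices $(X_s^{ij})^{\mathsf T}U^{ij}$ is a block-diagonal matrix of norm at most $\sqrt2\zeta$ multiplied by $U^{\bullet j}$. Hence
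$$\sum_i\langle U^{ij},X_s^{ij}M_s^{ij}\rangle=\sum_i\langle(X_s^{ij})^{\mathsf T}U^{ij},M_s^{ij}\rangle\le\sqrt2\,\zeta\,\|\mathbf M_s^j\|_*,$$
and Lemma 3(c) applies.

**The total.** Summing over the strips with (1) gives
$$\mathrm{Reg}_T\le20\pi\mathcal L+\sqrt2\,\zeta\Big[\theta m\sqrt{k_2}+(4+2\log_2k_2)\,\theta\sqrt{k_1}\,\mathcal L+(19+2\log_2k_1)\frac{\sqrt{k_2}}\theta\,\mathcal L\Big].$$
Choose $\theta=\max\{1,(k_2/k_1)^{1/4}\}$. Then $\theta\sqrt{k_1}=\Psi$, $\sqrt{k_2}/\theta\le\Psi$ and $\theta m\sqrt{k_2}=\Psi a\sqrt k$. This proves the first claim.

By (9), each of the two versions of the learner has cumulative loss at most $16\pi\min\{\mathcal L,\mathcal R\}$. The regret of their sum thus exceeds the regret of either version by at most this amount. When $k_1=k_2$, we have $\Psi=k^{1/4}$, $a\sqrt k=m$ and $b\sqrt k=n$, which gives the second claim. $\square$

### Proof of Lemma 5

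First, for fixed $T$, the plays are bounded uniformly over admissible histories. Indeed, padding a sequence with zeros shows that (2) bounds every partial sum of the losses from above. If $W_1,\dots,W_{t-1}$ are bounded, this bounds $\langle G_t,W_t\rangle$ for all $\|G_t\|_F\le1$, and hence bounds $W_t$. All the expectations below therefore exist.

Let $B=T^{1/4}$. Obtain $\widetilde G_t$ from $G_t$ by setting to zero every block of Frobenius norm greater than $B$. This map is odd and acts on each block separately, so it preserves condition 1. By condition 2, with the dimensions fixed,
$$\sum_t\mathbb E\|G_t-\widetilde G_t\|_*=O(T/B^3)=o(\sqrt T).$$
By the triangle inequality, truncation changes $\mathbb E\|S_T\|_*$ and $\mathbb E\mathcal L$ by $o(\sqrt T)$.

Give the learner the admissible gradients $\widetilde G_t/(B\sqrt{mn})$. By symmetry, every block has expected loss zero in every round. Taking expectations in (2) and rescaling gives
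$$(\alpha-o(1))\sqrt T\le K(\beta+o(1))\sqrt T+cB\sqrt{mn}.$$
Let $T\to\infty$. $\square$

### Proof of Lemma 6

All entries outside the submatrix receive zero gradients. Let $T$ be a multiple of $\tau$, and let $h(x)$ be the color of row $x$. The periods are generated independently.

Within a period, draw independent standard Gaussians $z_{h,y,t}$ for each color, column and round, and $\gamma_{xy}$ for each isolated entry. Let $\bar z_{h,y}$ be the average over the period. Set
$$G_t(x,y)=\begin{cases}z_{h(x),y,t}-\bar z_{h(x),y}+\gamma_{xy}/\sqrt\tau&\text{if $(x,y)$ is isolated},\\ z_{h(x),y,t}&\text{otherwise}.\end{cases}$$
The mean of a Gaussian sample is independent of the deviations from it. So each entry, viewed alone, is a sequence of independent standard Gaussians. Within one block, entries with the same color and column are not isolated and hence are identical. Entries with different color–column pairs depend on disjoint sets of variables. This proves conditions 1 and 2 of Lemma 5.

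The matrix $[G_1\cdots G_T]$ is a sum of two parts. The part with entries $z_{h(x),y,t}$ has rank at most $\ell$ and expected squared Frobenius norm $d^2T$. The remainder has rank at most $d$ and expected squared Frobenius norm at most $2d^2T/\tau$. Therefore
$$\mathbb E\mathcal L\le d^{3/2}\big(\sqrt{\ell/d}+\sqrt{2/\tau}\big)\sqrt T .$$

The conditional mean of $S_T$ given all the $\gamma$ variables is $\sqrt T\,\Gamma$, where $\Gamma$ has independent standard Gaussians on the isolated entries and zeros elsewhere. By Jensen's inequality, $\mathbb E\|S_T\|_*\ge\sqrt T\,\mathbb E\|\Gamma\|_*$.

For any nonzero random matrix $X$ with finite fourth moments, Hölder's inequality applied to the singular values gives
$$\mathbb E\|X\|_*\ge\frac{(\mathbb E\|X\|_F^2)^{3/2}}{\big(\mathbb E\operatorname{Tr}[(XX^{\mathsf T})^2]\big)^{1/2}}. \tag{10}$$
Here $\mathbb E\|\Gamma\|_F^2=\omega d^2$. Every term in the expansion of $\mathbb E\operatorname{Tr}[(\Gamma\Gamma^{\mathsf T})^2]$ is nonnegative, so this expectation is at most its value $d^2(2d+1)\le3d^3$ for a full Gaussian matrix. Thus $\mathbb E\|\Gamma\|_*\ge\omega^{3/2}d^{3/2}/\sqrt3$, and Lemma 5 finishes the proof. $\square$

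### Proof of Theorem 7

Choose one row from each row strip and any $k_1$ columns, and use a single color. Every entry of this submatrix is isolated. A block-local learner is in particular a learner of period $k_1$, so Lemma 6 gives
$$K\ge\frac{\sqrt{k_1}}{\sqrt3(1+\sqrt2)}\ge\frac{\sqrt{k_1}}5 .$$
This proves the theorem when $k_2\le k_1$.

Now let $k_2>k_1$. Set $g=\lfloor k_2/k_1\rfloor$ and $\rho=\lceil\sqrt g\rceil$. Since $a\ge2g\ge\rho-1+g$, we can choose a subspace $E_0\subset\mathbb R^a$ of dimension $\rho-1$ and orthonormal vectors $e_1,\dots,e_g$ orthogonal to it. Let $\Pi_h$ be the orthogonal projection onto $E_0+\mathbb Re_h$.

A uniformly random $k_1\times k_1$ sign matrix $X$ has $\mathbb E\operatorname{Tr}[(XX^{\mathsf T})^2]\le2k_1^3$. By (10), we can therefore fix a sign matrix $\Sigma$ with $\|\Sigma\|_*\ge k_1^{3/2}/\sqrt2$.

Draw the following independently:

- standard Gaussian vectors $z_1,\dots,z_T\in\mathbb R^a$, with average $\bar z$;
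- the length $\chi$ of a standard Gaussian vector in $\mathbb R^\rho$;
- a uniformly random $a\times a$ orthogonal matrix $O$.

Label $gk_1$ of the column strips by the pairs $(h,j)$ with $h\le g$ and $j\le k_1$. In row strip $i$ and column strip $(h,j)$, let the first column of the block gradient be
$$O\Big(\Pi_h(z_t-\bar z)+\Sigma_{ij}\,\chi\,e_h/\sqrt T\Big). \tag{11}$$
All other entries are zero.

**The view of one block.** Let $Q$ be an independent, uniformly random orthogonal map of the range of $\Pi_h$, extended by the identity. Replacing $O$ with $OQ$ does not change the law of (11).

For each fixed $Q$, the sequence $Q\Pi_h(z_t-\bar z)$ has the same law as $\Pi_h(z_t-\bar z)$. It is therefore independent of $(Q,\chi)$. The vector $\Sigma_{ij}\chi Qe_h/\sqrt T$ has the law of $\Pi_h\bar z$. Hence the sequence (11) has the same law as $(O\Pi_hz_t)_{t\le T}$. Conditions 1 and 2 of Lemma 5 follow.

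**The joint view.** Neither $\|S_T\|_*$ nor $\mathcal L$ depends on $O$, so take $O=I$. In suitable orthonormal coordinates, the nonzero part of $S_T$ is $\chi\sqrt T$ times a direct sum of $g$ copies of $\Sigma$. Applying (10) to the scalar $\chi$ gives $\mathbb E\chi\ge\rho/\sqrt{\rho+2}\ge\sqrt{\rho/3}$. We may therefore take
$$\alpha=g\,k_1^{3/2}\sqrt{\rho/6}.$$

The second term in (11) contributes at most $\|S_T\|_*/\sqrt T$ to $\mathcal L$, which is $O(1)$ in expectation. The left statistic of the first term has expectation
$$(T-1)\,k_1\;\mathbf 1\mathbf 1^{\mathsf T}\otimes\sum_h\Pi_h,\qquad\mathbf 1=(1,\dots,1)^{\mathsf T}\in\mathbb R^{k_1}.$$
The nonzero eigenvalues of $\sum_h\Pi_h$ are $g$, repeated $\rho-1$ times, and $1$, repeated $g$ times. By concavity,
$$\mathbb E\mathcal L\le k_1\big((\rho-1)\sqrt g+g\big)\sqrt T+O(1)\le2gk_1\sqrt T+O(1).$$
Since $g\ge k_2/(2k_1)$, Lemma 5 yields
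$$K\ge\frac{\sqrt{\rho k_1}}{2\sqrt6}\ge\frac{(k/2)^{1/4}}{2\sqrt6}\ge\frac{k^{1/4}}6. \qquad\square$$

### Proof of Theorem 8

Let $r=n/\sqrt k\ge1$. Call a row or column *heavy* for a block if it contains more than $2r$ entries of that block. A block with $e\le r^2$ entries has at most $e/(2r)$ heavy rows and at most $e/(2r)$ heavy columns. So at most $e^2/(4r^2)\le e/4$ of its entries lie in both a heavy row and a heavy column.

The two-sided factor is invariant under transposition. We may therefore assume that at least $3n^2/8$ entries lie in a column that is not heavy for their own block.

Color the rows independently and uniformly with $\ell=\lceil4r\rceil\le5r$ colors. Each of these entries is isolated with probability at least $1-2r/\ell\ge1/2$. Some coloring thus has $\omega\ge3/16$. A learner of two-sided factor $K$ has factor $K$, so Lemma 6 with $d=n$ gives
$$K\ge\frac{3/64}{(\sqrt5+\sqrt2)\,k^{-1/4}}\ge\frac{k^{1/4}}{80}. \qquad\square$$

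### Proof of Proposition 9

For $x\in\mathbb Z_{k_2}$ and $y\in\mathbb Z_{k_1}$, define two matrices by their blocks:
$$X_{xy}^{ij}=e_{x+j}e_{y+i}^{\mathsf T},\qquad Y_{xy}^{ij}=e_xe_y^{\mathsf T}.$$
The first is a partial permutation matrix of nuclear norm $k$. The second has rank one and nuclear norm $\sqrt k$. For uniformly random $(x,y)$, each block has the same distribution in the two families.

Fix $\mu>4c/k$, take $T\ge\max\{16K^2,\mu\}$, and set $\delta=\mu/T$. On the constant sequence $G_t=\delta X_{xy}$, the guarantee implies
$$\frac1T\sum_t\langle-W_t,X_{xy}\rangle\ge k-\frac{Kk}{\sqrt T}-\frac c\mu\ge\frac k2 .$$
The learner is block-local, so the average of the left side over $(x,y)$ is unchanged when $X_{xy}$ is replaced throughout with $Y_{xy}$. Hence, for some $(x,y)$, the constant sequence $\delta Y_{xy}$ has a first round $t\le T$ in which $\langle-W_t,Y_{xy}\rangle\ge k/2$.

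In that round, give the gradient $-Y_{xy}$ instead, and give zeros afterwards. The total loss is at least $k/2-\mu k/2$, while $\mathcal L\le\sqrt{k(1+\mu^2/T)}$. Therefore
$$\frac k2-\frac{\mu k}2\le K\sqrt{k(1+\mu^2/T)}+c .$$
Let $T\to\infty$, and then let $\mu$ decrease to $4c/k$. $\square$
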